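\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Near-optimality of Fast Frank-Wolfe Sampling for Vectors and Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the fast Frank-Wolfe algorithm (FFW) of Li, Liang, Zhou and Xie, which places $L$ sensors among $N$ sites by ranking the sites once. Their main result is the approximation factor $N/(N+L)$ for the reduction of the frame potential, proved under a sign condition on the factor matrix. We obtain this factor from the Cauchy-Schwarz inequality and the nonnegativity of a sum of squares. The proof uses no continuous extension and no auxiliary optimization problem, and the sign condition turns out to be unnecessary. The same two inequalities give their frame potential bounds for vectors and for tensors, again for general factor matrices, as well as a factor $1/2$ for tensors with no remainder term. Finally, two examples show that the vector factor can be attained and that the remainder in the original tensor bound cannot be dropped.
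\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} vector and tensor signals depend linearly on a few parameters, so that a small number of their entries is enough to recover them by least squares. When measurements are costly, one has to decide which entries to observe. Exhaustive search is out of reach, and a practical sampling method is judged by its running time and by its approximation factor, which compares its output with an optimal choice.

For vector signals, Joshi and Boyd \cite{JB} treated the choice by convex relaxation. Ranieri et al. \cite{RCV} took the frame potential (FP) \cite{BF} as the cost, and used submodularity to show that the greedy method FrameSense achieves a fraction $1-1/e$ of the largest possible reduction of FP. For tensor signals, Ortiz-Jim\'enez et al. \cite{OCCL} introduced Kronecker-structured sampling and proved the factor $1/2$ for the corresponding method, Greedy FP.

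Li et al. \cite{LLZX} replaced the greedy iterations by one ranking of the rows. They analyzed the resulting algorithm, FFW, for non-orthogonal factor matrices in which each row has entries of one sign. Their central result is the factor $N/(N+L)$ \cite[Theorem 2]{LLZX}, on which their FP bounds for vectors and tensors \cite[Theorems 3 and 4]{LLZX} are built. Its proof extends FP to a cube, computes the gradient and the Hessian, and solves two constrained quadratic programs in the entries of a Gram matrix. The sign condition supplies the constraints of these programs. Two more programs are solved for tensors. Recently, Li, Xu and Xie \cite{LXX} designed a continuous greedy method whose factor approaches $1-1/e$. They also wrote the FFW score of a row as the sum of its squared inner products with all rows, and identified it as a Shapley value. Their guarantee concerns the new method, and we know of no proof of the FFW guarantees other than that of \cite{LLZX}.

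This paper contributes three things. First, we bound FP from both sides by the FFW score, with one line for each side (Lemma \ref{lem}). Under the sign condition, these are essentially the bounds that \cite{LLZX} extracts from its two programs, and we combine them as \cite{LLZX} does. The simplification is to sum over pairs of \emph{rows}, where every term is a square, in place of pairs of \emph{columns}, where signs have to be controlled. Second, we deduce the vector guarantees for general factor matrices (Theorems \ref{main} and \ref{fp}). Third, we do the same for the tensor guarantee (Theorem \ref{tensor}) and add a bound with no remainder (Theorem \ref{half}). No result of the cited papers is used in the proofs.

\section{Problem statements}
For real matrices of equal size, we write $\langle\mathbf{A},\bB\rangle=\operatorname{tr}\{\mathbf{A}^T\bB\}$ and $\|\mathbf{A}\|^2=\langle\mathbf{A},\mathbf{A}\rangle$. In particular, $\langle\bu\bu^T,\boldsymbol{v}\boldsymbol{v}^T\rangle=(\bu^T\boldsymbol{v})^2$ for vectors $\bu$ and $\boldsymbol{v}$. The indicator vector of a set $\cX$ is $\one_{\cX}$.

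The model is that of \cite{OCCL,LLZX}. A signal of order $R$ has the form $(\bPsi_1\otimes\cdots\otimes\bPsi_R)\boldsymbol{g}$, where the known factor matrices $\bPsi_r\in\mathbb{R}^{N_r\times K_r}$ have full column rank and $N_r>K_r$. The rows of $\bPsi_r$ are $\bu_n^T$, $n\in\cN_r$, and the index sets $\cN_r$ are disjoint. Put $\cN=\bigcup_r\cN_r$, $N=\sum_rN_r$ and $K=\sum_rK_r$. For $\cX\subseteq\cN$, let $\cX_r=\cX\cap\cN_r$ and
$$
\bT_r(\cX_r)=\sum_{n\in\cX_r}\bu_n\bu_n^T,\qquad F_r(\cX_r)=\|\bT_r(\cX_r)\|^2 .
$$
The frame potential of $\cX$ is $F(\cX)=\prod_rF_r(\cX_r)$. Given a budget $L$, the sampling problem is
\begin{equation}\label{prob}
\begin{aligned}
&\min_{\cL\subseteq\cN}\ F(\cL)\\
\text{s.t.}\quad&|\cL|=L,\quad|\cL_r|\ge K_r,\ r=1,\cdots,R.
\end{aligned}
\end{equation}
We assume $K\le L<N$, since nothing is left to choose when $L=N$. Vector signals are the case $R=1$.

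Throughout, $\cL^*$ is an optimal solution of Problem \eqref{prob} and $\cL'$ is the output of FFW, with ties broken arbitrarily. The discarded sets are $\cS^*=\cN\setminus\cL^*$ and $\cS'=\cN\setminus\cL'$. Discarding a set $\cS$ reduces FP by
$$
G(\cS)=F(\cN)-F(\cN\setminus\cS).
$$

\section{Preliminaries}
In this section we fix one factor matrix and drop the index $r$. Let $\bT=\bT(\cN)=\bPsi^T\bPsi$. The \emph{score} of row $n$ is
$$
d_n=\frac{\bu_n^T\bT\bu_n}{\|\bT\|^2}\ge0 .
$$
The total score and the normalized FP of $\cX\subseteq\cN$ are
$$
d(\cX)=\sum_{n\in\cX}d_n=\frac{\langle\bT(\cX),\bT\rangle}{\|\bT\|^2},\qquad
f(\cX)=\frac{\|\bT(\cX)\|^2}{\|\bT\|^2}.
$$
Note that $d(\cN)=1$.

\begin{lemma}\label{lem}
Every $\cX\subseteq\cN$ satisfies
$$
d(\cX)^2\le f(\cX)\le d(\cX).
$$
\end{lemma}
\begin{IEEEproof}
The left inequality is the Cauchy-Schwarz inequality for $\bT(\cX)$ and $\bT$. The right one holds because
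\begin{equation}\label{cut}
\langle\bT(\cX),\bT-\bT(\cX)\rangle=\sum_{m\in\cX}\sum_{n\notin\cX}(\bu_m^T\bu_n)^2\ge0 .
\end{equation}
\end{IEEEproof}

\section{Sampling Vectors}
In this section $R=1$, so that $f(\cX)=F(\cX)/F(\cN)$.

\subsection{The Algorithm}
FFW \cite[Algorithm 1]{LLZX} returns the $L$ rows with the smallest values of $\bu_n^T\bT\bu_n$, that is, with the smallest scores. Hence $\cL'$ minimizes $d$ over all sets of size $L$. Since the mean score is $1/N$, we have
\begin{equation}\label{rule}
d(\cL')\le d(\cL^*)\qquad\text{and}\qquad d(\cL')\le\frac LN,
\end{equation}
and the second inequality is strict unless all scores are equal.

\subsection{Near-optimality for Vector Signals}
The main result is \cite[Theorem 2]{LLZX} for general factor matrices.

\begin{theorem}\label{main}
For every factor matrix $\bPsi$,
$$
G(\cS')\ge\frac{N}{N+L}\,G(\cS^*).
$$
The inequality is strict unless all $N$ scores are equal and every selected row is orthogonal to every discarded row.
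\end{theorem}
\begin{IEEEproof}
Let $a=d(\cL')$. By Lemma \ref{lem} and \eqref{rule}, we have $f(\cL^*)\ge d(\cL^*)^2\ge a^2$ and $f(\cL')\le a\le L/N<1$. Therefore
$$
1-f(\cL^*)\le(1+a)(1-a)\le\Big(1+\frac LN\Big)\big(1-f(\cL')\big).
$$
Multiplying by $F(\cN)$ gives the inequality. Equality requires $a=L/N$, which means that all scores are equal, and $f(\cL')=a$, which means that every term of \eqref{cut} vanishes for $\cX=\cL'$.
\end{IEEEproof}

In \cite{LLZX} the inequality is stated in strict form, for a ``non-orthogonal'' $\bPsi$ in which each row has entries of one sign. If non-orthogonal means that no two rows are orthogonal, the exceptional case of Theorem \ref{main} is excluded at once. It is also excluded if the word means that no two columns are orthogonal. Indeed, orthogonal rows of constant sign have disjoint supports. In the exceptional case all rows are nonzero, so some nonzero column would be supported in $\cL'$ and another in $\cS'$. If the word only means that the columns are not all mutually orthogonal, then equality can occur (Section \ref{ex1}), and the exception is a necessary correction.

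The FP bound \cite[Theorem 3]{LLZX} now follows by the trace argument of \cite[Theorem 2]{RCV}, which we include.

\begin{theorem}\label{fp}
Let $L_{\min}=\min_{|\cL|=L}\sum_{n\in\cL}\|\bu_n\|^2$ be positive. Then $F(\cL')\le\gamma F(\cL^*)$, where
$$
\gamma=\frac{1}{N+L}\left(F(\cN)\frac{KL}{L_{\min}^2}+N\right).
$$
\end{theorem}
\begin{IEEEproof}
Theorem \ref{main} rearranges to
$$
(N+L)F(\cL')\le LF(\cN)+NF(\cL^*).
$$
By the Cauchy-Schwarz inequality, $L_{\min}^2\le\langle\mathbf{I}_K,\bT(\cL^*)\rangle^2\le KF(\cL^*)$. We may thus multiply the term $LF(\cN)$ by $KF(\cL^*)/L_{\min}^2\ge1$, which gives the claim.
\end{IEEEproof}

\section{Sampling Tensors}
In this section $R$ is arbitrary. Each row is scored within its own factor matrix, and $d^r$, $f^r$ denote the functions $d$, $f$ of $\bPsi_r$.

\subsection{The Algorithm}
FFW \cite[Algorithm 2]{LLZX} returns a feasible set of smallest total score. It can be found by taking the $K_r$ smallest scores in each mode $r$ and then the $L-K$ smallest of the remaining scores. Equivalently, the discarded set has the largest total score. With $s'_r=d^r(\cS'_r)$ and $s^*_r=d^r(\cS^*_r)$, which lie in $[0,1]$, this gives
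\begin{equation}\label{rule2}
\sum_{r=1}^Rs^*_r\le\sum_{r=1}^Rs'_r=:\frac M2 .
\end{equation}
This $M$ is the constant of \cite[Theorem 4]{LLZX}.

\subsection{Near-optimality for Tensor Signals}
The bound of \cite[Theorem 4]{LLZX} contains two terms written as $o(\|\one_{\cS}\|^3)$. Since $\one_{\cS}$ does not tend to zero, we give them the exact meaning that they have in the proof there. For $\boldsymbol{z}\in[0,1]^N$, let
$$
W(\boldsymbol{z})=-\sum_{r=1}^R\log\frac{\big\|\sum_{n\in\cN_r}(1-z_n)\bu_n\bu_n^T\big\|^2}{F_r(\cN_r)},
$$
and let $P$ be the Maclaurin polynomial of $W$ of degree two. The terms in question are the remainders
$$
\rho(\cS)=W(\one_{\cS})-P(\one_{\cS})
$$
at $\cS'$ and $\cS^*$, up to a sign that the $o$-notation absorbs.\footnote{The numerators in $W$ are the polynomials of \cite[Theorem 1]{LLZX}. They agree with FP at the vertices of the cube, but differ from its multilinear extension by a diagonal term \cite[Section 3.1]{LXX}. Here they serve only to define $\rho$.} They are finite when $F(\cL^*)>0$, which is also necessary for a strict bound of the following form.

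\begin{theorem}\label{tensor}
For all factor matrices with $F(\cL^*)>0$, we have $0<M<2R$ and
$$
F(\cL')<e^{M-\frac{M^2}{2R}+\rho(\cS^*)-\rho(\cS')}F(\cL^*).
$$
\end{theorem}
\begin{IEEEproof}
Let $\cL$ be feasible, and put $\cS=\cN\setminus\cL$, $s_r=d^r(\cS_r)$ and $q_r=f^r(\cS_r)$. By Lemma \ref{lem}, $1-s_r\ge f^r(\cL_r)>0$. Thus $s_r<1$, and in particular $M<2R$. As $L<N$ and $N_r>K_r$, any given row of positive score is discarded by some feasible set, so $M>0$.

Expanding the squared norms, we get, as $t\to0$,
$$
\begin{aligned}
W(t\one_{\cS})&=-\sum_r\log(1-2s_rt+q_rt^2)\\
&=\sum_r\big[2s_rt+(2s_r^2-q_r)t^2\big]+\mathcal{O}(t^3).
\end{aligned}
$$
Hence $P(\one_{\cS})=\sum_r(2s_r+2s_r^2-q_r)$, where $s_r^2\le q_r\le s_r$ by Lemma \ref{lem}. Together with \eqref{rule2} and $\sum_r(s'_r)^2\ge(\sum_rs'_r)^2/R$, this yields
$$
\begin{aligned}
P(\one_{\cS^*})&\le\sum_r(2+s^*_r)s^*_r\le\big(2+\max_rs^*_r\big)\frac M2<\frac{3M}{2},\\
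P(\one_{\cS'})&\ge\sum_r\big(s'_r+2(s'_r)^2\big)\ge\frac M2+\frac{M^2}{2R}.
\end{aligned}
$$
Since $\log\big(F(\cL')/F(\cL^*)\big)=W(\one_{\cS^*})-W(\one_{\cS'})$, subtracting the two estimates proves the theorem.
\end{IEEEproof}

The remainders need not be small (Section \ref{ex2}). If we skip the expansion, Lemma \ref{lem} gives a guarantee without them. Its factor is the one proved for Greedy FP in \cite[Corollary 1]{OCCL}.

\begin{theorem}\label{half}
For all factor matrices, $G(\cS')\ge\frac12G(\cS^*)$.
\end{theorem}
\begin{IEEEproof}
Let $\tau=\min\{M/2,1\}$. By \eqref{rule2}, we have $\prod_r(1-s^*_r)\ge\max\{1-\sum_rs^*_r,0\}\ge1-\tau$. Applying Lemma \ref{lem} in each mode,
$$
\begin{aligned}
\frac{F(\cL^*)}{F(\cN)}&\ge\prod_r(1-s^*_r)^2\ge(1-\tau)^2,\\
\frac{F(\cL')}{F(\cN)}&\le\prod_r(1-s'_r)\le e^{-\tau}\le1-\tau+\frac{\tau^2}{2}.
\end{aligned}
$$
Thus $G(\cS^*)\le(2\tau-\tau^2)F(\cN)\le2G(\cS')$.
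\end{IEEEproof}

\section{Numerical Examples}
The examples of this section are not needed for the proofs. They explain the form of Theorems \ref{main} and \ref{tensor}. Both use
$$
\bPsi=\begin{bmatrix}\bB&\mathbf{0}\\\bB&\mathbf{0}\\\mathbf{0}&\bB\\\mathbf{0}&\bB\end{bmatrix}\in\mathbb{R}^{8\times4},\qquad
\bB=\begin{bmatrix}2&1\\1&2\end{bmatrix}.
$$
This matrix is nonnegative, has full column rank, and its first two columns are not orthogonal.

\subsection{Equality for vector signals}\label{ex1}
Let $L=4$. We have $\|\bB^T\bB\|^2=82$ and $F(\cN)=656$, and every score equals $1/8$. FFW may therefore return $\cL'=\{1,2,3,4\}$, with $F(\cL')=328$. The set $\{1,2,5,6\}$ has frame potential $164=F(\cN)/4$, which is optimal by Lemma \ref{lem}. Hence
$$
\frac{G(\cS')}{G(\cS^*)}=\frac{328}{492}=\frac23=\frac{N}{N+L}.
$$

\subsection{The remainder for tensor signals}\label{ex2}
Let all $R$ factor matrices equal $\bPsi$ and let $L=4R$, so that each mode keeps exactly four rows. If FFW keeps the first four rows in each mode, then $M=R$ and
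$$
\frac{F(\cL')}{F(\cL^*)}=2^R>e^{R/2}=e^{M-\frac{M^2}{2R}}.
$$
Thus Theorem \ref{tensor} would be false without $\rho$. This failure is not caused by ties. Multiplying the first four rows of $\bPsi$ by $1-\varepsilon$ forces the same output, and by continuity the failure persists for small $\varepsilon>0$.

\section{Conclusion}
We showed that the normalized frame potential of a set of rows lies between its FFW score and the square of that score (Lemma \ref{lem}). Since FFW minimizes the score, the factor $N/(N+L)$ follows from $1-a^2=(1+a)(1-a)$ (Theorem \ref{main}). The same lemma gives the FP bounds of \cite{LLZX} for vectors and tensors (Theorems \ref{fp} and \ref{tensor}) and the factor $1/2$ for tensors (Theorem \ref{half}). None of these results needs a sign condition on the factor matrices.

\end{document}
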